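# THE PRICE OF CERTIFICATION UNDER DYNAMICS SHIFT: A CUBIC LOWER BOUND FOR LINEAR STRONG MODULI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner can use a shifted source environment by improving its policy with critics that fit the source and pass an on-policy test in the target. Recent work bounds the regret of this approach by a target-conditioned (strong) transfer modulus, a charge for failed tests, and a remainder of order $T^{3/4}$. We ask how far the remainder can be reduced in a favorable setting. The critic class has metric entropy $d$ and is Bellman complete in both environments. For every softmax policy that it generates, some source-consistent critic has squared on-policy residual at most $\zeta$, and the strong modulus is at most $C\gamma$ at every radius $\gamma\ge\zeta$.

We construct such instances, with logarithmic horizon and $\zeta$ a polylogarithmic factor below $\varepsilon^2/C$, on which every learner needs $\widetilde\Omega(Cd\log|\mathcal A|/\varepsilon^3)$ target episodes to find an $\varepsilon$-optimal policy, even if it knows the source. An algorithm that reuses each block of episodes for many updates matches this bound up to logarithms and lowers the remainder to $T^{2/3}$. For $\zeta=1/T$, where the tests do not fail, we prove a regret lower bound of $\widetilde\Omega(T^{5/8})$. The exact exponent in that regime remains open.

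## 1 INTRODUCTION

When offline data come from different dynamics, a critic that fits them may be wrong in the target. Target episodes can expose such errors, but only along the policy that collected them. Anonymous (2027) quantifies the value of this evidence through the *strong transfer modulus*. This is the largest Bellman residual along a target-optimal policy among critics that fit both the source and the deployed policy's target data. A small modulus means that any critic passing both tests is safe to use for a policy update.

Their algorithm, Lazy Target-Adaptive Hedge, collects $w$ fresh episodes for each update. Its optimization term has order $\sqrt{wT}$, which leads to a $T^{3/4}$ remainder (their Theorem 2 and Corollary 3). Even when the modulus is linear in the radius and no test fails, the guarantee requires $\varepsilon^{-4}$ episodes for accuracy $\varepsilon$. Certifying one critic takes only $\varepsilon^{-2}$ episodes. Their lower bounds concern the weak modulus and leave open whether any of this gap is necessary.

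We show that part of it is. A learner may have to collect about $1/\varepsilon$ certificates in sequence, each available only to a policy that has used the earlier ones.

Our results assume realizability and Bellman completeness. We call an instance *$(C,\zeta)$-certifiable* if, for every softmax policy generated by the critics, some source-consistent critic has on-policy residual at most $\zeta$ and the strong modulus is at most $C\gamma$ for all $\gamma\ge\zeta$.

1. *A cubic lower bound.* There are certifiable instances, with horizon $O(\log(1/\varepsilon))$ and $\zeta=\widetilde\Theta(\varepsilon^2/C)$, that require $\widetilde\Omega(Cd\log|\mathcal A|/\varepsilon^3)$ episodes (Theorem 1). The learner may know the source and use arbitrary policies and computation.
2. *A matching algorithm.* One block of $w$ episodes can certify $w$ small updates. This changes the optimization term from $H^2\sqrt{wT\log|\mathcal A|}$ to $O(H^3w\log|\mathcal A|+HT/w)$ (Theorem 2). In the regime above, the bounds agree in $C$, $d$, $\log|\mathcal A|$ and $\varepsilon$, up to logarithms (Corollary 3).
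3. *Regret lower bounds.* For constant $C$, polylogarithmic $H$, $d$ and $\log|\mathcal A|$, and $\zeta=T^{-\nu}$ with $2/3\le\nu\le1$, the worst-case regret is $\widetilde\Omega(T^{3/4}\zeta^{1/8})$ (Corollary 4). This is tight at $\nu=2/3$ and excludes square-root regret at $\nu=1$.

**Related work.** Weak and strong moduli originate in supervised transfer (Hanneke & Kpotufe, 2024). We use the Bellman versions of Anonymous (2027). Existing lower bounds with shifted data show that a source can fail to help (Qu et al., 2025; Li & Zhang, 2026) or characterize tabular problems (Wu et al., 2026). They do not address the cost of exploiting a small strong modulus.

Methods that draw a new batch for every policy update have guarantees of order $\varepsilon^{-4}$ or worse in related settings (Agarwal et al., 2021; Zhou et al., 2023; Chen et al., 2026). The idea of reusing a batch while the policy changes slowly is due to Zanette et al. (2021), who obtain $\varepsilon^{-3}$ with linear Monte Carlo critics. Our algorithm applies their idea, together with a concentration bound for general critics that does not grow with the number of reuses. Tan et al. (2025) reach $\varepsilon^{-2}$ using bounded Bellman eluder dimension or offline coverage in the same environment. Certifiability assumes neither.

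Our construction borrows three ideas: information revealed one step at a time on rare events (Arjevani et al., 2023), counters from lower bounds for policy iteration (Fearnley, 2010), and polynomial secret sharing (Shamir, 1979).

## 2 Certifiable Instances

**Data and objective.** The MDPs $\mathcal M_{\rm src}$ and $\mathcal M_{\rm tar}$ share a horizon $H$, stagewise state spaces, a finite action set with $|\mathcal A|\ge2$, an initial distribution, and rewards $r_h(s,a)\in[0,1]$. Their transitions may differ. Source data follow a behavior policy $\mu$. We write $\mathrm{SubOpt}(\pi)$ for the optimal target value minus the target value of $\pi$, and $\mathrm{Regret}(T)$ for its sum over $T$ target episodes.

**Critics and residuals.** A critic $f\in\mathcal F$ has components $f_h\in\mathcal F_h$ with values in $[0,H-h+1]$, and $f_{H+1}=0$. Write $f_h(s,\pi)=\mathbb E_{a\sim\pi_h(\cdot|s)}f_h(s,a)$ and
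$$\mathcal T^\pi_{\mathcal M,h}f_{h+1}(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_{\mathcal M,h}(\cdot|s,a)}f_{h+1}(s',\pi).$$
With $d^{\pi'}_{\mathcal M,h}$ the state-action distribution of a policy $\pi'$, define
$$\mathcal E^{\pi',\pi}_{\mathcal M}(f)_h=\mathbb E_{d^{\pi'}_{\mathcal M,h}}\big[(f_h-\mathcal T^\pi_{\mathcal M,h}f_{h+1})^2\big].$$
The *source residual* and the *on-policy residual* are
$$\mathsf S^\pi(f)=\max_h\mathcal E^{\mu,\pi}_{\mathcal M_{\rm src}}(f)_h,\qquad \mathsf E^\pi(f)=\max_h\mathcal E^{\pi,\pi}_{\mathcal M_{\rm tar}}(f)_h.$$
For a target-optimal policy $\pi^\star$, the strong modulus is
$$\widetilde\delta_h^{\pi^\star|\pi}(\epsilon_0;\gamma,\pi)=\sup\big\{\mathcal E^{\pi^\star,\pi}_{\mathcal M_{\rm tar}}(f)_h:\ f\in\mathcal F,\ \mathsf S^\pi(f)\le\epsilon_0,\ \mathsf E^\pi(f)\le\gamma\big\},$$
with $\sup\emptyset=0$.

**Function-class assumptions.** The *softmax closure* $\Pi_{\mathcal F}$ consists of the policies $\pi_h\propto\exp(\sum_i\eta_if_h^{(i)})$, for finitely many $f^{(i)}\in\mathcal F$ and $\eta_i\ge0$. It contains every iterate of Lazy Target-Adaptive Hedge, for any data and tuning. Let $d(\alpha)$ be the largest logarithmic sup-norm covering number of a class $\mathcal F_h$ at scale $\alpha$. For a budget $T$, write $d=d(1/T)$.

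**Assumption 1** (Realizability and completeness)**.** *In both environments, $Q^\pi_{\mathcal M}\in\mathcal F$ and $\mathcal T^\pi_{\mathcal M,h}f_{h+1}\in\mathcal F_h$ for all $\pi\in\Pi_{\mathcal F}$, $f\in\mathcal F$ and $h$.*

**Definition 1** (Certifiability)**.** *An instance is $(C,\zeta)$-certifiable at source radius $\epsilon_0$ if there is a target-optimal $\pi^\star$ such that, for every $\pi\in\Pi_{\mathcal F}$:*

*(a) some $f\in\mathcal F$ has $\mathsf S^\pi(f)=0$ and $\mathsf E^\pi(f)\le\zeta$;*

*(b) $\widetilde\delta_h^{\pi^\star|\pi}(\epsilon_0;\gamma,\pi)\le C\gamma$ for all $h$ and all $\gamma\ge\zeta$.*

Condition (a) prevents failed tests at radii sufficiently above $\zeta$. Condition (b) makes the comparator term comparable to the statistical error. Neither condition refers to a run of an algorithm, and both are preserved when $\zeta$ increases or $\epsilon_0$ decreases.

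## 3 A Lower Bound for Every Learner

**Theorem 1** (Cost of certification)**.** *Fix $C\ge8$ and integers $\ell\ge7$ and $L,D\ge1$. Let $N=2^\ell-1$, let $\kappa\in[N^{-1/2},1/8]$, and let $m$ be a prime with $m\ge CDL^3N^5\log^3m$. Define*
$$\Delta=\frac{\kappa}{8N\log m},\qquad \zeta=\frac{1200\,\ell\kappa^4}{CN^2\log^2m},\qquad T_0=\frac{CLDN^3\log^2m}{12800\,\ell\kappa^2}.\tag{1}$$
*There are a source, a behavior policy, a product class $\mathcal F$, and a finite family of targets with these properties.*

1. *$H=\ell+6$, $|\mathcal A|=m^{L+1}+1$, and $d(\alpha)=O(D\log m\,\log(2/\alpha))$ for all $\alpha\in(0,1]$.*
2. *Realizability and Bellman completeness hold for all Markov policies, in the source and in every target.*
3. *Every instance is $(C,\zeta)$-certifiable at source radius $m^{-3}$.*
4. *For a uniformly drawn target and $T\le T_0$, every learner that knows the source and collects $T$ target episodes has $\mathbb E\,\mathrm{Regret}(T)\ge T\Delta/8$. Its output satisfies $\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\Delta/8$.*

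**Reading the bound.** Up to logarithms, $L$ is $\log|\mathcal A|$, $D$ bounds the entropy, and $T_0$ is $\kappa\,CDL/\Delta^3$. The parameter $\kappa$ measures the ratio $\sqrt{C\zeta}/\Delta$ between the error permitted by incompatibility and the accuracy sought. With $\kappa=\ell^{-2}$, that error is negligible and the lower bound loses only logarithms.

**The construction.** Optimal behavior requires one secret action, the *key*, which opens a lock and earns $\Delta$. The key can be read at the last leaf of a tree with $N$ nodes and about $NL$ leaves. An episode enters the tree with probability $p\approx\Delta^2/C$. Each leaf displays shares of the password digit needed to reach the next leaf, and $D$ shares reveal nothing. Learning therefore takes about $NLD/p$ episodes.

The main task is to make this instance certifiable. A critic that does not know the key values all keys equally. It is then consistent along $\pi^\star$ only if it predicts that the current policy loses $\Delta$ after opening the lock. We arrange for the lock to lead to a random *copy* of a tree node, and we choose the class so that a softmax policy that errs at a node also errs at its copy. One unlearned digit then justifies a predicted loss of about $\kappa/N\approx\Delta$.

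A critic that names the wrong digit misstates only an average over the copies, so its squared residual along $\pi^\star$ is $O(\Delta^2)$. The shares expose it with an on-policy residual of about $p$. The ratio of these quantities is $C$. Appendix A gives the proof.

## 4 Certifying Many Updates with One Block

The algorithm accesses the source through sets $\widehat{\mathcal F}_{\rm src}(\pi)$, fixed before target interaction, that satisfy
$$\{f:\mathsf S^\pi(f)=0\}\subseteq\widehat{\mathcal F}_{\rm src}(\pi)\subseteq\{f:\mathsf S^\pi(f)\le\epsilon_0\}\tag{2}$$
for every policy it can generate. A known source permits $\epsilon_0=0$. With sampled source data, Lemma 16 and Proposition 17 of Anonymous (2027) provide (2) with high probability. Their source radius applies here because we make at most $T$ updates at one fixed rate.

For a block of $w$ target episodes, we use the corrected loss of Antos et al. (2008):
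$$\widehat{\mathcal E}(f;\pi)_h=\mathcal L(f_h)-\inf_{g\in\mathcal F_h}\mathcal L(g),\qquad \mathcal L(g)=\frac1w\sum_{i=1}^w\big(g(s^i_h,a^i_h)-r^i_h-f_{h+1}(s^i_{h+1},\pi)\big)^2.$$

**Algorithm 1: Certified Hedge with Block Reuse**

Input: block length $1\le w\le T$ and radius $\gamma$. Set $\eta=1/(4H^2w)$ and initialize $\pi$ uniformly. For each block $k=1,\dots,\lceil T/w\rceil$:

1. Deploy $\pi^{(k)}:=\pi$ for $w$ episodes. In the last block, use the remaining episodes and stop.
2. Repeat the following up to $w$ times, using this block's data.
   - Find any $f\in\widehat{\mathcal F}_{\rm src}(\pi)$ with $\widehat{\mathcal E}(f;\pi)_h\le2\gamma$ for all $h$.
   - If none exists, record a fallback and end the block.
   - Otherwise replace $\pi_h$ by the policy proportional to $\pi_he^{\eta f_h}$, for all $h$.

**Theorem 2** (Regret with block reuse)**.** *Suppose Assumption 1 and (2) hold. Let $\Lambda=d+\log(2HT/\delta)$ and $\gamma\ge\gamma_w:=C_0H^2\Lambda/w$, for a universal constant $C_0$. Let $\pi_1,\pi_2,\dots$ be the at most $T$ policies at which Algorithm 1 makes an update, and let $N_{\rm fb}$ count its fallbacks. With probability at least $1-\delta$,*
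$$\begin{aligned}\mathrm{Regret}(T)\le{}&\frac43\sum_t\sum_h\Big[\sqrt{\widetilde\delta_h^{\pi^\star|\pi_t}(\epsilon_0;8\gamma,\pi_t)}+\sqrt{8\gamma}\Big]\\&+6H^3w\log|\mathcal A|+\frac{HT}{w}+wH(N_{\rm fb}+1).\end{aligned}\tag{3}$$
*If the instance is also $(C,\zeta)$-certifiable at source radius $\epsilon_0$, with $C\ge1$ and $\zeta$ known, suitable choices of $w$ and $\gamma$ give $N_{\rm fb}=0$ and*
$$\mathrm{Regret}(T)=O\Big(HT\sqrt{C\zeta}+H^{7/3}(C\Lambda\log|\mathcal A|)^{1/3}T^{2/3}\Big)\tag{4}$$
*with the same probability.*

**Reading the bound.** Inequality (3) does not require certifiability. With $w=\lceil T^{2/3}\rceil$ and $\gamma=\gamma_w$, all terms other than the modulus and fallback terms are $\mathrm{poly}(H,\Lambda,\log|\mathcal A|)\,T^{2/3}$. The modulus is evaluated along this algorithm's own iterates.

Reuse is possible because the policies tested in a block have occupancies within a constant factor of one another. These policies depend on the block's data, however, and a union bound over them would cost entropy $wd$. Appendix B avoids this cost with a power series whose degree-$n$ terms involve only $n$ of the update critics and have geometrically decreasing total weight.

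## 5 Minimax Consequences

**Corollary 3** (Sample complexity)**.** *Let $\varepsilon\to0$, with $C\ge8$ and integers $L,D\ge1$ at most polynomial in $1/\varepsilon$. There are parameters*
$$H=O(\log(1/\varepsilon)),\qquad \log|\mathcal A|=\widetilde\Theta(L),\qquad d_0=\widetilde\Theta(D),\qquad \zeta=\widetilde\Theta(\varepsilon^2/C),$$
*with $H\sqrt{C\zeta}=o(\varepsilon)$, for which the following holds. Consider all instances with these parameters that have a known source, satisfy Assumption 1 and $d(\alpha)\le d_0\log(2/\alpha)$ for $\alpha\le1$, and are $(C,\zeta)$-certifiable at source radius zero. The minimax number of target episodes for expected suboptimality $\varepsilon$ is*
$$\widetilde\Theta\Big(\frac{C\,d_0\log|\mathcal A|}{\varepsilon^3}\Big).$$
*Tildes hide powers of $\log(1/\varepsilon)$.*

**Corollary 4** (Regret)**.** *Fix $\nu\in[2/3,1]$. For all large $T$, there is a family of $(8,T^{-\nu})$-certifiable instances, with a known source and completeness for all policies, such that $H$ and $\log|\mathcal A|$ are $O(\log T)$, $d=O(\log^2T)$, and every learner has worst-case expected regret*
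$$\widetilde\Omega\big(T^{(6-\nu)/8}\big).$$

**Reading the bounds.** At $\nu=2/3$, Corollary 4 matches (4). For $\nu>2/3$, it exceeds the incompatibility term $T\sqrt\zeta$ by a power of $T$. Letting $\nu$ decrease to $2/3$ shows that no learner attains (4) with a smaller exponent in place of $2/3$, even with additional polynomial factors in $H$, $d$ and $\log|\mathcal A|$.

At $\nu=1$, the incompatibility is below the statistical resolution of every block length $w\le T$. With high probability no test fails, yet the regret is $\widetilde\Omega(T^{5/8})$.

## 6 Conclusion

The remainder in the strong-modulus regret bound can be reduced from $T^{3/4}$ to $T^{2/3}$, and no smaller exponent is possible in the guarantee (4). Our hard instances use a logarithmic horizon, at least polynomially many actions, and positive incompatibility $\zeta$. They are certifiable on the softmax closure, and we do not claim this for all policies. We have not determined the exponent between $5/8$ and $2/3$ at $\zeta=1/T$, the rate at $\zeta=0$, or the optimal dependence on $H$.

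## Organization of the Appendix

Appendix A constructs the hard family and proves Theorem 1. Appendix B proves Theorem 2. Appendix C derives the corollaries.

## A Proof of the Lower Bound

### A.1 The environments

Set
$$\tau=2\log m,\qquad K=2^{\ell-1}(L+1),\qquad p=\frac{25600\,\ell\Delta^2}{C},\qquad q=\lceil(D+3)\log_2m\rceil.$$
Then $\kappa=4\tau N\Delta$, $\zeta=3p\kappa^2$, $T_0=NLD/(32p)$, and $p\le1/4$. Also $NL/2\le K\le2NL$ and $1/p\le CN^3\log^2m/(400\ell)$. The condition on $m$ therefore gives
$$m\ge\max\Big\{\frac1\zeta,\ \frac2{p\Delta},\ KN,\ 4(1+q+N),\ 16K(T_0+1)(\ell+L)\Big\}.\tag{5}$$

**The tree.** The tree has depth $\ell$. We call its internal vertices *nodes* and write $|v|$ for depth. Node $v$ has children $0,\dots,L_v$, where $L_v=L$ if $|v|=\ell-1$ and $L_v=1$ otherwise. There are $N$ nodes and $K$ leaves. The leaves are numbered $0,\dots,K-1$ from left to right.

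Map each pair $(v,j)$ with $1\le j\le L_v$ to the leftmost leaf below child $j$ of $v$. This is a bijection onto $\{1,\dots,K-1\}$, with inverse $k\mapsto(v_k,j_k)$. For $0\le i<\ell$, let $n_i=2^\ell-2^i\ge N/2$ count the nodes of depth at least $i$.

**The secrets.** A target is indexed by polynomials $R_1,\dots,R_K$ of degree at most $D$ over $\mathbb F_m$. Put $\theta_k=R_k(0)$. The password $\theta^v\in\mathbb F_m^{L_v}$ of a node is given by $\theta^{v_k}_{j_k}=\theta_k$. The key is $\theta_K$.

The action set is $\mathcal A=\mathbb F_m^{L+1}\cup\{\bot\}$. An equation $a_j=y$ is understood to be false when $a=\bot$.

To *enter* a node $v$ is to move to the state $(v,\sigma)$, with a fresh uniform sign $\sigma\in\{\pm1\}$. To enter leaf $b$ is to move to $(b,x,y_1,\dots,y_{b+1},\sigma)$, where $x$ is fresh and uniform in $\mathbb F_m\setminus\{0\}$, $y_k=R_k(x)$, and $\sigma$ is a fresh sign.

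**Target transitions.** The table lists all states. Labels range over all possible values, so the targets share their state spaces. To *wait* is to keep the same state. Transitions ignore the action unless stated otherwise.

| State | Stages | Target transition |
|---|---|---|
| initial state $s_1$ | $1$ | To lock, monitor, gate with probabilities $\frac14,\frac12,p$; otherwise to $o_{1/2}$. |
| lock | $2,3$ | Wait at stage 2. At stage 3, go to $o_{1/2}$ if $a=\bot$, to the hub if $a_1=\theta_K$, and otherwise to $\mathrm{rej}(a_1,\sigma)$ with a fresh sign. |
| $\mathrm{rej}(y,\sigma)$ | $4$ | To $o_{1/2}$. |
| gate | $2,3,4$ | Wait, then enter the root from stage 4. |
| hub | $4+i$, $0\le i<\ell$ | To each copy $[v,\theta^v]$ of depth $i$ with probability $1/n_i$; otherwise wait. |
| node state $(v,\sigma)$ | $5+\lvert v\rvert$ | To $o_{1/2}$ if $a=\bot$. Otherwise enter child $j$, where $j$ is the length of the longest common prefix of $a$ and $\theta^v$. |
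| leaf state | $5+\ell$ | To $o_{1/2}$. |
| copy $[v,\vartheta]$, $\vartheta\in\mathbb F_m^{L_v}$ | $5+\lvert v\rvert$ | As node $v$ with probability $1/\tau$; otherwise to $o_{1/2}$. |
| meter $[v]$ | $2,\dots,5+\lvert v\rvert$ | Wait, then act as a copy of $v$ at its last stage. |
| tags $z_1,\dots,z_q$ | $2,\dots,H$ | To $o_{1/2}$. |
| monitor, $o_0,o_{1/2},o_1$ | $2,\dots,H$ | Wait. |

The hub pays $\Delta$ at stage 4. At stage $H$, state $o_x$ pays $x$ and the monitor pays $1/2$. All other rewards vanish. Every target episode thus has return
$$\tfrac12+\Delta\,\mathbf 1\{\text{the hub is visited}\}.\tag{6}$$
Let $\pi^\star$ play an action other than $\bot$ at $s_1$, the key at the lock at stage 3, and $\bot$ elsewhere. By (6), it is optimal. From the hub, each copy $[v,\theta^v]$ is reached with overall probability $1/N$.

**Source transitions.** Let $\mathcal Z$ consist of the lock, the meters and the tags.

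- The pair $(s_1,\bot)$ leads to a uniform element of $\mathcal Z$ with probability $1/4$, and otherwise to $o_0$.
- The other actions at $s_1$, and all actions at the monitor, lead to $o_1$.
- The lock and the meters wait until their last stage. The tags and the states $o_x$ always wait.
- Every remaining transition leads to $o_{1/2}$.

The behavior policy always plays $\bot$.

The meters let the source constrain a critic's claim about the policy. The tags and the monitor will force all stages of an accepted critic to make the same claim about the secrets.

### A.2 The critic class

There are three kinds of *index*, each with a *claimed digit* $y$.

- A *node index* is $(k,R,\lambda)$, where $1\le k<K$, $\deg R\le D$, and $\lambda\in[0,\kappa]$ is a multiple of $1/m$. Here $y=R(0)$.
- A *key index* is $(K,R)$ with $\deg R\le D$. Here $k=K$ and $y=R(0)$.
- A *check index* is a digit $y\in\mathbb F_m$. Here also $k=K$.

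An index is *correct* if $y=\theta_k$. There are fewer than $m^{D+3}$ indices, so we can give them distinct nonzero codes $c\in\{0,1\}^q$.

A *designed sequence* $g_2,\dots,g_H$ has an index and parameters $\xi\in[0,1]$ and $t_1,\dots,t_q\in[3/4,1]$. It satisfies
$$g_h(o_x,a)=x,\qquad g_H(z_i,a)=c_i\mathbf 1\{a\ne\bot\},\qquad g_h(z_i,a)=t_ic_i\quad(h<H).$$
Every other value is $1/2$ plus the additions below.

**Node index.** Write $(v,j)=(v_k,j_k)$. We require
$$\Big|\frac\lambda\tau(1-\xi)-N\Delta\Big|\le\frac1m.\tag{7}$$
The additions are:

- $\lambda\mathbf 1\{a_j=y\}$ at the states of node $v$;
- $\frac\lambda\tau\mathbf 1\{a_j=y\}$ at the meter $[v]$ at its last stage, and $\frac\lambda\tau\xi$ at its earlier stages;
- $\frac\lambda\tau(\mathbf 1\{a_j=y\}-\mathbf 1\{\vartheta_j=y\})$ at each copy $[v,\vartheta]$, for $a\ne\bot$;
- $-N\Delta/n_i$ at the hub at stage $4+i$, for $1\le i\le|v|$.

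Since $n_0=N$, the hub has value $\frac12+r_{4+i}-N\Delta/n_i$ for every $0\le i\le|v|$, where $r_{4+i}$ is its reward.

**Key or check index.** Add $\Delta\xi$ at the lock at stage 2, $\Delta\mathbf 1\{a_1=y\}$ at the lock at stage 3, and $\Delta$ at the hub at stage 4. For a check index, require $\xi\ge p$.

**Penalties.** Add $\sigma/4$ to all actions at each *penalized* state. For a check index, these are the states $\mathrm{rej}(y,\sigma)$. For a node or key index, they are:

- the states of every left sibling of a vertex on the path from the root to leaf $k-1$;
- the states of leaves $b\ge k-1$ with $y_k\ne R(x)$.

Signs are fresh, so penalties contribute zero to every backup.

**The class.** For $h=H,\dots,2$, let $\mathcal F_h$ consist of the designed functions $g_h$ and all backups of members of $\mathcal F_{h+1}$, under any policy, in the source or any target. Let $\mathcal F_1$ contain the $[0,1]$-valued functions that are constant on $\mathcal A\setminus\{\bot\}$ and no larger at $\bot$. Set $\mathcal F=\prod_h\mathcal F_h$.

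**Lemma 5** (Shape of the class)**.** *Properties 1 and 2 of Theorem 1 hold, and all critics are $[0,1]$-valued. For each node $v$ and each $f_h\in\mathcal F_h$ at its stage, there are $j\le L_v$, $\chi\in\{0,1\}$ and $\psi:\mathbb F_m\to[0,\kappa]$ such that, for $a\ne\bot$,*
$$\begin{aligned}f_h((v,\sigma),a)&=\tfrac12+\mathrm{pen}+\psi(a_j),\\ f_h([v],a)&=\tfrac12+\psi(a_j)/\tau,\\ f_h([v,\vartheta],a)&=\tfrac12+\big(\psi(a_j)-\chi\psi(\vartheta_j)\big)/\tau.\end{aligned}\tag{8}$$
*For $a=\bot$, the terms containing $\psi$ are absent. Here $\mathrm{pen}$ is the penalty of a designed function and is zero for a backup.*

*Proof.* We use backward induction. Every function equals $x$ at $o_x$ and $\frac12+\mathrm{pen}$ at leaf and rejection states. Designed functions satisfy (8) with $\chi=1$, and source backups satisfy it with $\psi=0$.

In a target backup, the mean continuation value on entering a child lies in $[\frac12,\frac12+\kappa]$. It equals $\frac12$ if the child is a leaf. If the children are nodes, the child entered depends only on $a_1$. Hence (8) holds with $j=1$ and $\chi=0$.

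The only reward before stage $H$ is $\Delta$ at the hub, whose successors have values at most $\frac12+\kappa$. All values therefore lie in $[0,1]$.

Completeness holds by definition for $h\ge2$. At stage 1, a target backup is constant, while a source backup is at most $1/4$ at $\bot$ and equals $1$ elsewhere. Both belong to $\mathcal F_1$. Realizability follows by induction because $\mathcal F$ is a product.

For the entropy, each function at a stage $h\ge2$ arises through successive backups from a designed function or from $r_H$. Let $v$ be the node of the original index, or the root if there is none. By induction, $\psi=0$ at all nodes off the path from the root to $v$, and their meters have value $1/2$. At a node on this path, $\psi$ is constant except at one digit. The same holds for the values at the lock at stage 3, where $\bot$ has value $1/2$.

A function is thus specified by an index, $O(\log m)$ further bits, and $O(q+\ell)$ numbers in $[0,1]$. These numbers give the values at the tags, at most $\ell$ meters, and $O(1)$ other groups of pairs. Discretizing them proves the bound on $d(\alpha)$. The class $\mathcal F_1$ has two parameters. ∎

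The construction also shows that critics do not depend on the action at the monitor, gate, hub, waiting lock, waiting meters, or tags before stage $H$.

### A.3 Softmax policies make the same mistakes at nodes and copies

Fix a target and $\pi\in\Pi_{\mathcal F}$. For $k<K$, let $e_k$ be the probability that $a_{j_k}\ne\theta_k$ at node $v_k$, conditional on $a\ne\bot$. Define $e_k'$ in the same way at the last stage of the meter $[v_k]$.

**Lemma 6.** *The probability of $\bot$ is at most $1/m$ at $s_1$, at the tags at stage $H$, at node states, at copies, and at meters at their last stage. The number $e_k$ does not depend on the sign, and the corresponding number at every copy of $v_k$ is $e_k'$. If $e_k>1/m$, then $e_k'\ge1/4$.*

*Proof.* Each listed state has at least $m$ fixed actions that every critic values at least as highly as $\bot$. At $[v,\vartheta]$, take the actions beginning with $\vartheta$. This proves the first claim.

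By (8), the logits of the actions other than $\bot$ at a node have the form $\sum_j\Psi_j(a_j)$, up to a constant. At its meter and all its copies they are $\sum_j\Psi_j(a_j)/\tau$, again up to a constant. This proves the second claim and shows that the digits are conditionally independent.

If $e_k>1/m$, some wrong digit $y$ has conditional probability above $m^{-2}$ at the node. Hence $\Psi_{j_k}(y)\ge\Psi_{j_k}(\theta_k)-\tau$. At the meter, $y$ is then at least $1/e$ times as likely as $\theta_k$, so $e_k'\ge1/(1+e)>1/4$. ∎

### A.4 Certifiability

We first record the target residuals when $f_2,\dots,f_H$ are designed functions with a common index. Their other parameters may differ between stages.

For a key or check index, the residual at the hub is zero. For a node index, it is zero except at stage $4+|v|$, because the hub waits at stage $4+i$ with probability $n_{i+1}/n_i$ when $i<|v|$. At stage $4+|v|$, the residual is
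$$-\frac1{n_{|v|}}\Big(N\Delta+\frac\lambda\tau\,\mathbb E_{a\sim\pi(\cdot|[v,\theta^v])}\big[(\mathbf 1\{a_j=y\}-\mathbf 1\{\theta_k=y\})\mathbf 1\{a\ne\bot\}\big]\Big).\tag{9}$$
Since $\lambda/\tau\le4N\Delta$ and $n_{|v|}\ge N/2$, its magnitude is at most $10\Delta\le\kappa$. Together with (8), this gives
$$|\text{target residual}-\mathrm{pen}|\le\kappa\quad\text{at the gate, hub, copies, nodes and leaves}.\tag{10}$$

**Lemma 7** (A compatible critic exists)**.** *Condition (a) of Definition 1 holds.*

*Proof.* Let $\rho=\pi_3(a_1=\theta_K\mid\text{lock})$. We choose a designed sequence as follows.

If $\rho\ge p$, take the check index $\theta_K$ and $\xi=\rho$. Otherwise, let $k$ be the least number below $K$ with $e_k>1/m$, and let $k=K$ if there is none. If $k=K$, take the key index $(K,R_K)$ and $\xi=\rho$.

If $k<K$, let $\xi=\pi(a_{j_k}=\theta_k\mid[v_k])$ at the meter's last stage. Lemma 6 gives $1-\xi\ge1/4$, so $\tau N\Delta/(1-\xi)\le\kappa$. Round this number down to a multiple $\lambda$ of $1/m$. Then (7) holds, and we take the node index $(k,R_k,\lambda)$.

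In all cases set $t_i=\pi_H(a\ne\bot\mid z_i)$. Define $g_1$ by the source backup at $\bot$ and by the target backup elsewhere. These values are at most $1/4$ and at least $1/2$, respectively, so $g_1\in\mathcal F_1$.

In the source, $\mu$ visits only $s_1$, $\mathcal Z$, $o_0$ and $o_{1/2}$. The choices of $\xi$, $t_i$ and $g_1$ make the residual vanish at all these states under action $\bot$. Thus $\mathsf S^\pi(g)=0$.

In the target, stage 1 contributes at most $\pi_1(\bot\mid s_1)\le1/m\le\zeta$. Tags and meters are never visited. For the check index, every other visited pair has zero residual.

Suppose now that $\rho<p$. After stage 1, nonzero residuals occur only at the states in (10). Their total mass at any stage is at most $p+\rho/4\le5p/4$. Since $R=R_k$, the only penalized states that can be visited belong to left siblings of the path to leaf $k-1$.

At a given stage, these states are entered from one node on that path or from its copy. From the node, entry requires an error in one of at most $L$ digits $\theta_{k'}$ with $k'<k$. By the choice of $k$, this has conditional probability at most $L/m\le1/N$. The copy has mass at most $p/(4N)$. The penalized mass is therefore at most $3p/(2N)$. By (10),
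$$\mathcal E^{\pi,\pi}_{\mathcal M_{\rm tar}}(g)_h\le2\kappa^2\cdot\frac{5p}4+\frac18\cdot\frac{3p}{2N}\le3p\kappa^2=\zeta,$$
where we used $N\kappa^2\ge1$. ∎

**Lemma 8** (The strong modulus is linear)**.** *Condition (b) of Definition 1 holds at source radius $m^{-3}$.*

*Proof.* Suppose $\mathsf S^\pi(f)\le m^{-3}$ and $\mathsf E^\pi(f)\le\gamma$, with $\gamma\ge\zeta$. All residuals have magnitude at most one, so the claim is immediate if $\gamma\ge1/8$. Assume $\gamma<1/8$.

*The components share an index.* Each pair $(s,\bot)$ with $s\in\mathcal Z$ has source mass $1/(4|\mathcal Z|)\ge1/m$ at every stage where it exists. Its source residual therefore has magnitude at most $1/m$.

Every component has value $1/2$ or $1$ at the monitor, and $f_H$ has value $1/2$. If some component had value $1$, the last such stage would contribute at least $\frac12\cdot\frac14>\gamma$ to the on-policy residual. Source backups at stages $2\le h<H$ have value $1$ there, so none of these components is a source backup.

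Write $f_H(z_i,a)=c_i\mathbf 1\{a\ne\bot\}$, where $c=0$ if $f_H=r_H$. Lemma 6 and the source constraints at the tags give
$$|f_h(z_i,\bot)-c_i|\le H/m<1/4\qquad(2\le h<H).$$
Target backups at these stages have value $1/2$ at the tags, so they are excluded too. Each such $f_h$ is therefore designed with code $c$. Codes are nonzero, so $f_H$ is designed with the same index.

*Residuals along $\pi^\star$.* At stage 1, the residual is constant off $\bot$, so its square along $\pi^\star$ is at most $2\gamma$. The waiting lock, gate and monitor have the same mass under every policy, and their residuals do not depend on the action. Together they contribute at most $\gamma$ at any stage. The residual is zero at $o_{1/2}$, and also at the root and the copies under action $\bot$.

Only the lock at stage 3 and the hub remain. For a key or check index, their only possible nonzero residual is $-\Delta\mathbf 1\{y\ne\theta_K\}$ at the lock. For a node index, it is (9). In either case the squared contribution is at most $100\Delta^2$.

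*Correct indices.* A correct key or check index contributes zero at these remaining states. For a correct node index, let $\xi'=\pi(a_j=y\mid[v])$ at the meter's last stage. By Lemma 6, the expectation in (9) equals $-(1-\pi(\bot\mid[v,\theta^v]))e_k'$, while
$$1-\xi'=e_k'+\pi(\bot\mid[v])(1-e_k').$$
The expectation is thus within $1/m$ of $-(1-\xi')$. Let $\xi$ be the parameter of $f_{4+|v|}$. The source constraint at the meter at that stage gives $\frac\lambda\tau|\xi-\xi'|\le1/m$. By (7), the magnitude of (9) is at most $3/m$.

Since $9/m^2\le\zeta\le\gamma$, a correct index has comparator residual at most $2\gamma$ at every stage.

*Incorrect indices.* We show that $\gamma\ge p/(128\ell)$. For a check index, the source constraint at the waiting lock gives
$$\pi_3(a_1=y\mid\text{lock})\ge p-\frac1{m\Delta}\ge\frac p2.$$
The penalized rejection states then have mass at least $p/8$ and squared residual $1/16$, which suffices.

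For a node or key index, $R\ne R_k$, so the two polynomials agree at no more than $D$ points. Consider an episode that visits the gate. If it never plays $\bot$ at a node, it either enters a left sibling of the path to leaf $k-1$ or reaches a leaf $b\ge k-1$. It therefore visits a penalized state with probability at least
$$1-\frac\ell m-\frac D{m-1}\ge\frac12.$$
Such states occur at no more than $\ell$ stages, so some stage has penalized mass at least $p/(2\ell)$. By (10), their residuals have magnitude at least $1/8$. This again gives $\gamma\ge p/(128\ell)$.

By the definition of $p$, it follows that $100\Delta^2\le C\gamma/2$. The comparator residual is at most $(2+C/2)\gamma\le C\gamma$. ∎

### A.5 The information argument

Draw $R_1,\dots,R_K$ independently and uniformly. Treat an execution of the output policy as episode $T+1$. The transition from $s_1$ ignores the action, so we can draw in advance which episodes visit the gate, together with all signs and evaluation points.

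An episode is in *phase $k$* if the number of earlier gate visits lies in $[(k-1)D,kD)$. An action in phase $k\le K$ is *lucky* if it opens the lock, or if it is played at a node $v_{k'}$ with $k'\ge k$ and has $a_{j_{k'}}=\theta_{k'}$.

Before the first lucky action, the hub is never visited. Moreover, an episode in phase $k$ reaches no leaf $b\ge k$, since reaching that leaf requires playing $\theta_b$ at $v_b$.

Fix $k\le K$. Let $W$ consist of:

- the learner's randomness and the environment randomness drawn in advance;
- the polynomials $R_1,\dots,R_{k-1}$;
- the values of $R_k$ at the at most $D$ evaluation points assigned to gate episodes in phase $k$.

A uniform polynomial of degree at most $D$ has independent uniform values at any $D+1$ distinct points. The evaluation points are nonzero, so $W$ is independent of $(\theta_k,\dots,\theta_K)$.

Using $W$, simulate the first $T+1$ episodes through the end of phase $k$. Treat every comparison with a digit $\theta_{k'}$, $k'\ge k$, as a mismatch, and stop if a value outside $W$ is required. If the first lucky action occurs in phase $k$, the simulation agrees with the true interaction up to and including that action.

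The simulation tries at most $(T+1)(\ell+L)$ values for these digits. Each is determined by $W$ and is correct with probability $1/m$. Summing over $k$ and using (5), the probability of any lucky action is at most
$$K(T+1)(\ell+L)/m\le1/16.$$
By Markov's inequality, episode $T+1$ lies beyond phase $K$ with probability at most $pT/(KD)\le1/16$.

Each of the $T+1$ episodes therefore visits the hub with probability at most $1/8$, whereas $\pi^\star$ does so with probability $1/4$. By (6), each has expected suboptimality at least $\Delta/8$. Together with Lemmas 5, 7 and 8, this proves Theorem 1. ∎

## B Proof of the Upper Bound

All transitions and occupancies in this appendix refer to the target.

### B.1 Concentration over a block of updates

**Lemma 9.** *With probability at least $1-\delta$, in every tested block $k$,*
$$\tfrac12\mathcal E^{\pi^{(k)},\pi}(f)_h-\gamma_w\le\widehat{\mathcal E}(f;\pi)_h\le2\mathcal E^{\pi^{(k)},\pi}(f)_h+\gamma_w$$
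*for all $h$, all $f\in\mathcal F$, and all $\pi$ obtainable from $\pi^{(k)}$ by at most $w$ updates at rate $\eta$.*

*Proof.* Fix a block and a stage, and condition on the preceding history. Write the transitions as $(z_i,s_i')$, where $z_i$ is a state-action pair. Let $\|\cdot\|_w$ and $\|\cdot\|$ be the empirical and population $L_2$ norms, and put
$$Z(\varphi,V)=\frac1w\sum_{i=1}^w\varphi(z_i)\big(V(s_i')-PV(z_i)\big).$$
We bound $Z(g-g',f_{h+1}(\cdot,\pi))$ uniformly for $g,g'\in\mathcal F_h$. It vanishes when $h=H$, so suppose $h<H$.

*Expansion.* First take all critics from $(1/T)$-nets with values in $[0,H]$ and size at most $e^d$. Then $\pi_{h+1}\propto\pi^{(k)}_{h+1}e^u$, where
$$u=\sum_\phi b_\phi\phi,\qquad b_\phi\ge0,\qquad b:=\sum_\phi b_\phi\le\eta wH\le\tfrac14.$$
Here $\phi$ ranges over the net functions divided by $H$. Write $\langle\cdot\rangle$ for expectation under $\pi^{(k)}_{h+1}(\cdot|s)$. Then
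$$f_{h+1}(s,\pi)=\frac{\langle f_{h+1}e^u\rangle}{1+\langle e^u-1\rangle}=\sum_{r\ge0}(-1)^r\langle f_{h+1}e^u\rangle\langle e^u-1\rangle^r.$$
Expanding the exponentials gives a linear combination of monomials
$$M(s)=\Big\langle f_{h+1}\prod_{i\in I_0}\phi_i\Big\rangle\prod_{j=1}^r\Big\langle\prod_{i\in I_j}\phi_i\Big\rangle.$$
In a monomial of degree $n$, the sets $I_0,\dots,I_r$ are consecutive intervals partitioning $\{1,\dots,n\}$, and only $I_0$ may be empty.

Each monomial takes values in $[0,H]$ and does not depend on the weights $b_\phi$. For a fixed $f_{h+1}$, there are at most $(2e^d)^n$ monomials of degree $n$. If $A_n$ is the sum of the absolute coefficients in degree $n$, then
$$\sum_n2^nA_n\le\frac{e^{2b}}{2-e^{2b}}<5.\tag{11}$$
In particular, the expansion converges absolutely.

*Union bound.* Conditional on the $z_i$, apply Hoeffding's inequality to each monomial and each pair of net functions $g,g'$. Take a union bound over these choices and over degrees, stages and blocks. With probability at least $1-\delta/2$, every monomial of degree $n$ satisfies
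$$|Z(g-g',M)|\le cH\|g-g'\|_w\sqrt{(n+1)\Lambda/w},$$
where $c$ denotes a universal constant. Since $\sqrt{n+1}\le2^n$, inequality (11) and the arithmetic-geometric mean inequality give
$$|Z(g-g',f_{h+1}(\cdot,\pi))|\le\tfrac1{16}\|g-g'\|_w^2+cH^2\Lambda/w\tag{12}$$
for all weights at once. On a further event of probability at least $1-\delta/2$, Bernstein's inequality gives, at every stage,
$$\big|\|g-g'\|_w^2-\|g-g'\|^2\big|\le\tfrac14\|g-g'\|^2+cH^2\Lambda/w.\tag{13}$$

*Removing the nets.* Replacing each critic by a net point changes $u$ by at most $\eta w/T$ and changes $f_{h+1}(\cdot,\pi)$ by at most $2/T$. All quantities in (12) and (13) change by $O(H/T)$. Both inequalities therefore extend to arbitrary critics, with a larger constant.

*The corrected loss.* By completeness, $g^\star=\mathcal T^\pi_hf_{h+1}$ belongs to $\mathcal F_h$. For every $g\in\mathcal F_h$,
$$\mathcal L(g)-\mathcal L(g^\star)=\|g-g^\star\|_w^2-2Z(g-g^\star,f_{h+1}(\cdot,\pi)).$$
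By (12) and (13), this lies between $\frac12\|g-g^\star\|^2-cH^2\Lambda/w$ and $2\|g-g^\star\|^2+cH^2\Lambda/w$. In particular,
$$0\le\mathcal L(g^\star)-\inf_g\mathcal L(g)\le cH^2\Lambda/w.$$
Adding this to the estimate for $g=f_h$ proves the lemma. ∎

### B.2 Proof of Theorem 2

Work on the event of Lemma 9. Within a block, the total increment of each logit lies in $[0,1/(4H)]$. The trajectory likelihood ratio between any tested policy and $\pi^{(k)}$ therefore lies in
$$[e^{-1/4},e^{1/4}]\subset[3/4,4/3].\tag{14}$$
Let $f^{(t)}$ be the critic accepted at $\pi_t$. Its squared residual under $\pi^{(k)}$ is at most $2(2\gamma+\gamma_w)\le6\gamma$ at every stage. Hence $\mathsf E^{\pi_t}(f^{(t)})\le8\gamma$. Also $\mathsf S^{\pi_t}(f^{(t)})\le\epsilon_0$ by (2).

We use the extended value-difference identity (Cai et al., 2020; Anonymous, 2027, Lemmas 11 and 14). For any $f$ and $\pi$,
$$\mathrm{SubOpt}(\pi)=\sum_h\mathbb E_{d_h^{\pi^\star}}\big[f_h(s,\pi^\star)-f_h(s,\pi)\big]+\sum_h\big(\mathbb E_{d_h^\pi}-\mathbb E_{d_h^{\pi^\star}}\big)\big[f_h-\mathcal T_h^\pi f_{h+1}\big].$$
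For $(f^{(t)},\pi_t)$, Cauchy–Schwarz bounds the second sum by the sum over $h$ of the brackets in (3).

Exponential weights with gains in $[0,H]$ has regret at most $\log|\mathcal A|/\eta+\eta H^2T/8$ over at most $T$ updates (Freund & Schapire, 1997; Anonymous, 2027, Lemma 12). Applying this at every state and stage bounds the first sum, added over all updates, by
$$4H^3w\log|\mathcal A|+\frac{HT}{32w}.$$

It remains to compare deployed and tested policies. With $V^\star,Q^\star$ the optimal target value functions,
$$\mathrm{SubOpt}(\pi)=\sum_h\mathbb E_{d_h^\pi}\big[V_h^\star(s)-Q_h^\star(s,a)\big].$$
The integrands are nonnegative, so (14) gives $\mathrm{SubOpt}(\pi^{(k)})\le\frac43\mathrm{SubOpt}(\pi_t)$ for every update $t$ in block $k$.

A tested block without a fallback has $w$ updates. Its regret is thus at most $4/3$ times the sum of their suboptimalities. Each fallback block and the last block cost at most $wH$. Updates made before a fallback add only nonnegative terms to $\sum_t\mathrm{SubOpt}(\pi_t)$. This proves (3).

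For a certifiable instance, take $\gamma=\max\{\gamma_w,3\zeta\}$. The critic from condition (a) belongs to the source set by (2). Its empirical residual is at most $2\cdot\frac43\zeta+\gamma_w\le2\gamma$, so there is no fallback. Condition (b) and (3) give
$$\mathrm{Regret}(T)=O\big(HT\sqrt{C\zeta}+H^2T\sqrt{C\Lambda/w}+H^3w\log|\mathcal A|\big).$$
Let $w^\star=(T\sqrt{C\Lambda}/(H\log|\mathcal A|))^{2/3}$. If $w^\star\in[1,T]$, choosing $w=\lceil w^\star\rceil$ proves (4). Otherwise (4) follows from $\mathrm{Regret}(T)\le HT$. ∎

## C Proofs of the Corollaries

*Proof of Corollary 3.* Choose a prime $m$, polynomial in $1/\varepsilon$, with $m\ge CDL^3\varepsilon^{-5}\log^3m$. Set $\kappa=\ell^{-2}$ and take the largest $\ell$ for which $\Delta>8\varepsilon$.

For small $\varepsilon$, we have $\ell=\Theta(\log(1/\varepsilon))$, $N\le1/\varepsilon$, $\Delta=\Theta(\varepsilon)$, and $N^{-1/2}\le\kappa\le1/8$. Theorem 1 applies, with $d_0$ a constant multiple of $D\log m$, and gives $T_0=\widetilde\Theta(CLD/\varepsilon^3)$. This is the lower bound.

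By (1), $\zeta=\widetilde\Theta(\varepsilon^2/C)$ and
$$H\sqrt{C\zeta}=O(\ell^{3/2}\kappa\Delta)=O(\varepsilon/\sqrt\ell).$$
For the upper bound, run Algorithm 1 with $\delta=1/T$ and output the policy of a uniformly chosen episode. By (4), its expected suboptimality is at most $\varepsilon$ for some $T=\widetilde O(Cd_0\log|\mathcal A|/\varepsilon^3)$. ∎

*Proof of Corollary 4.* Take $C=8$, $L=D=1$, and a prime $m\in[T^3,2T^3]$. Set
$$\kappa=\tfrac18T^{-(3\nu-2)/8},$$
and let $N=2^\ell-1$ be the smallest number of this form with $N\ge64T^{(2-\nu)/4}$. Then $\kappa\le1/8$ and $N\kappa^2\ge T^{1-\nu}\ge1$.

For large $T$, the condition on $m$ holds and $\log^2m\ge1600\ell$. Equation (1) now gives
$$T_0\ge N^3/\kappa^2\ge T,\qquad \zeta\le\kappa^4/N^2\le T^{-\nu}.$$
Theorem 1 yields expected regret at least $T\Delta/8=\Omega\big(T^{(6-\nu)/8}/\log T\big)$. ∎
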